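# The Price of Malignant Switches: Minimax Regret of Safe Switching in LQR with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Chekan, Etesami and Langbort give the regret bound $\tilde O(M^{1/4}n_s^{3/4}+n_m)$ for safe switching among $M$ unknown linear quadratic regulator (LQR) modes, where $n_m$ of the $n_s$ switches are malignant. We determine how far this bound can be improved. We take the mode sequence to be fixed in advance, and require each switch to be safe given what is known when its time is decided. For noise with identity covariance and tails $O(s^{-p})$, $2<p\le4$, the minimax expected regret is, up to logarithmic factors,

$$\sqrt{Mn_s}+M^{(p-2)/4}\,n_m^{(6-p)/4}.$$

The upper bound needs initial estimates of constant accuracy and a large enough additive constant in the safety condition. Its algorithm is not computationally efficient. The lower bound holds for every safe causal algorithm. If switching times are fixed at least one step ahead, i.i.d. Student noise with three degrees of freedom already forces regret $\Omega(M^{1/4}n_s^{3/4})$. If only two moments are controlled, the linear term $n_m$ is necessary. The dependence on $n_m$ disappears when $p\ge4$, and also for every $p>2$ if safety may be averaged over a randomized switching time.

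## 1 Introduction

A switched system can become unstable when it leaves its modes too quickly, and the classical remedy is a minimum dwell time. When the dynamics are unknown, this time has to be learned. Chekan, Etesami and Langbort [1] study the resulting regret problem. An external agent names the next mode, and the controller chooses the inputs and the moment of the switch. In their example, a physician prescribes the next therapy and the controller decides when the patient can safely move to it.

The regret bound of [1] contains the number $n_m$ of *malignant* switches, those at which the Riccati matrix fails to decrease or stay equal. This term is rarely small. If consecutive modes have different Riccati matrices, then every $M$ consecutive switches include a malignant one, so the bound is linear in $n_s$. We ask whether malignant switches really carry a price.

They do, and the price is set by the tail of the noise. Informally, after $N$ visits the contraction of a mode is known to accuracy $N^{-1/2}$. The additive constant in the safety condition absorbs this error unless $\|x\|^2\gtrsim\sqrt N$. From such a state, a safe learner may have to wait one more step. If the next mode is cheaper, waiting costs a fixed fraction of $\|x\|^2$, and repeated descents to cheaper modes require malignant switches in between. States this large carry a fraction $N^{-(p-2)/4}$ of the variance. Setting $N=n_m/M$ gives the rate in the abstract.

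### 1.1 Related Work

The closest work is [1], which proves no lower bound. Its stated noise assumption involves two moments, while its analysis uses sub-Gaussian concentration. An earlier preprint [2] states an $O(M\sqrt{n_s})$ bound for sub-Gaussian noise. The sequel [3] proves lower bounds for identifying the best mode, which is a different objective.

For a single unknown system with Gaussian noise, the optimal regret is of order $\sqrt T$ [4, 5]. Square-root rates are also known under several kinds of safety constraints [6, 7]. Our new term has a different source, the timing of switches.

We use several known ideas. Proposition 11 adapts the construction of [5]. Estimating the closed loop faster than the full model comes from [4]. The change of measure is standard in bandit theory [8], as is truncation for heavy tails [9]. Lazy exponential weights are due to [10] and are applied to switching control in [11]. Optimism is combined with online learning for unknown linear systems in [12].

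### 1.2 Contributions

Under the assumptions and the safety notion of Section 2:

- We construct a plant with controllable two-dimensional modes on which every safe algorithm has regret $\Omega(M^{(p-2)/4}n_m^{(6-p)/4})$, for $2<p<4$. Each term in the bound of [1] is attained under some noise satisfying the assumption stated there.
- We give an algorithm with regret $\tilde O(\sqrt{Mn_s}+M^{(p-2)/4}n_m^{(6-p)/4})$ for $2<p\le4$, in every fixed dimension. Both terms are optimal up to logarithmic factors.
- We show that the second term vanishes when safety is required only on average over the switching time.

### 1.3 Organization and Notations

Section 2 formulates the problem. Section 3 describes the benchmark and the hard plant. Sections 4 and 5 develop the algorithm, and Section 6 states the guarantees. The remaining proofs are in Appendix A.

**Notations.** Norms are Euclidean or spectral, and $\underline\lambda,\overline\lambda$ denote extreme eigenvalues. The law $t_p$ is Student's law with $p$ degrees of freedom, scaled to variance one. We put

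$$q=\min\{(p-2)/4,\ 1/2\}.$$

Positive constants $c,C$ may change between lines. They never depend on $M,n_s,n_m$ or $\delta$.

## 2 Problem Formulation

The system starts at $x_0=0$. In mode $i\in\mathcal M$, where $|\mathcal M|=M$, it obeys

$$x_{t+1}=A_*^ix_t+B_*^iu_t+\omega_{t+1},\qquad c_t=x_t^\top Q^ix_t+u_t^\top R^iu_t .$$

The costs are known and $\Theta_*^i=[A_*^i\ B_*^i]$ is unknown.

A sequence $i_0,\dots,i_{n_s}$ is fixed in advance. *Epoch* $k<n_s$ consists of the steps $t_k\le t<t_{k+1}$ and uses mode $i_k$. The algorithm learns $i_{k+1}$ at time $t_k$. We allow $i_{k+1}=i_k$; in our examples this can be avoided by alternating between two copies of a mode.

Let $\mathcal F_t$ contain the states and the algorithm's random draws up to time $t$. Draws at time $t$ use randomness independent of $(\mathcal F_{t-1},x_t)$. An algorithm chooses adapted inputs and almost surely finite stopping times $0=t_0<t_1<\cdots$.

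**Assumption 1.** The noise satisfies $\mathbb E[\omega_{t+1}\mid\mathcal F_t]=0$, $\mathbb E[\omega_{t+1}\omega_{t+1}^\top\mid\mathcal F_t]=I$, and

$$\mathbb P(\|\omega_{t+1}\|>s\mid\mathcal F_t)\le(b/s)^p\quad\text{for all }s>0,$$

with known $b$ and $p>2$.

The first two conditions are the noise assumption of [1], with unit variance.

**Assumption 2.** All state and input dimensions are at most $d$, and $\alpha_0I\preceq Q^i,R^i\preceq\alpha_1I$ with $\alpha_0>0$. Each $\Theta_*^i$ lies in the known set

$$\mathcal K^i=\{\Theta\text{ stabilizable}:\ \|\Theta\|\le\vartheta,\ \operatorname{tr}P^i(\Theta)\le\nu,\ \|\Theta-\Theta_0^i\|\le\epsilon_0\},$$

where $P^i(\Theta)$ is the stabilizing solution of the discrete algebraic Riccati equation (DARE).

Such bounds and initial estimates are also used in [1].

**Definition 3 (Safety).** Fix $\alpha\in(0,1)$ and $\beta>0$. In each epoch the algorithm has a *decision time*: a stopping time $\hat t_k\in[t_k,t_{k+1}]$ such that $t_{k+1}$ is $\mathcal F_{\hat t_k}$-measurable. The algorithm is *$\delta$-safe* on an instance if, with probability at least $1-\delta$,

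$$\mathbb E\big[\|x_{t_{k+1}}\|^2\mid\mathcal F_{\hat t_k}\big]\le\alpha\|x_{t_k}\|^2+\beta\quad\text{for all }k. \tag{1}$$

It *announces* its switches if $\hat t_k<t_{k+1}$ always, and is *committed* if $\hat t_k=t_k$ always.

Problem 1 and the dwell-time rule of [1] are committed. In that case, (1) is the guarantee of [1, Lemma 12]. The conditioning varies elsewhere in [1]: Definition 3 conditions just before the epoch starts, while Problem 0 conditions the left side just before it ends. Our lower bound in $n_m$ concerns (1). Proposition 14 treats a weaker, averaged requirement.

## 3 Known-Modes Setup

### 3.1 The benchmark

A *model* is a tuple $\theta=(\Theta^i)_i\in\prod_i\mathcal K^i$. Let $P^i(\theta)$ and $K^i(\theta)$ be its DARE solutions and optimal gains, and put

$$H^i=Q^i+K^{i\top}R^iK^i,\qquad \rho_i=\frac{\overline\lambda(P^i)}{\underline\lambda(P^i)},\qquad \eta_i=\frac{\underline\lambda(H^i)}{\overline\lambda(P^i)} .$$

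The dwell time of [1], rounded up to an integer, is

$$\tau_{ij}(\theta)=\min\{\tau\in\{1,2,\dots\}:\ \rho_i\rho_j(1-\eta_i)^\tau\le\alpha\}.$$

Write $P_*^i,K_*^i$ for the values at the true model $\theta_*$. In epoch $k$, the *benchmark* applies $K_*^{i_k}$ for $\tau_{i_ki_{k+1}}(\theta_*)$ steps.

The regret $\mathcal R$ is the algorithm's expected total cost minus the benchmark's, following Section 2 of [1]. (The appendix of [1] works with a steady-state proxy for the benchmark's cost. We use the cost itself.)

**Definition 4 ([1]).** A switch $i\to j$ is *benign* if $P_*^i\succeq P_*^j$, and *malignant* otherwise.

**Lemma 5.** A sequence with at most $n_m$ malignant switches satisfies $\sum_k\|P_*^{i_{k+1}}-P_*^{i_k}\|\le\nu(1+2n_m)$.

*Proof.* A benign term is at most $\operatorname{tr}P_*^{i_k}-\operatorname{tr}P_*^{i_{k+1}}$. A malignant term is at most this difference plus $2\nu$. The differences telescope. ∎

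### 3.2 A hard plant

Let $M\ge3$ and $a=\sqrt\alpha$. The state lies in $\mathbb R^2$. The modes are $\mathsf{hi}$, $\mathsf{lo}$ and $j=1,\dots,M-2$:

| Mode | $A$ | $B$ | $Q$ | $R$ |
|---|---|---|---|---|
| $\mathsf{hi}$ | $0$ | $I$ | $3I$ | $I$ |
| $j$ | $a_je_1e_2^\top$ | $e_2$ | $2\operatorname{diag}(1,1-\alpha)$ | $1$ |
| $\mathsf{lo}$ | $0$ | $I$ | $I$ | $3I$ |

Only the numbers $a_j\in[a,\min\{1,a+\epsilon_0\}]$ are unknown. All modes are controllable.

The *nominal plant* has $a_j=a$ for all $j$. Its Riccati solutions are $3I,2I,I$ and its optimal gains are zero. Also $1-\eta_j=\alpha$ and $\eta_{\mathsf{hi}}=\eta_{\mathsf{lo}}=1$. Hence every benchmark dwell time equals one.

Given $n_m\le n_s/3$, put $N=\lfloor n_m/(M-2)\rfloor$. The *hard sequence* consists of $N$ *rounds* $(\mathsf{hi},j,\mathsf{lo})$ for each $j$, followed by repetitions of $\mathsf{lo}$. On the nominal plant only $\mathsf{lo}\to\mathsf{hi}$ is malignant, so there are fewer than $n_m$ malignant switches.

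## 4 Unknown-Modes Setup

For the upper bounds we take $p\le4$, since Assumption 1 for a larger $p$ implies it for $p=4$. Their constants depend only on $\alpha,p,b,d,\alpha_0,\alpha_1,\vartheta,\nu$.

### 4.1 Preliminaries

For a model $\theta$ with $\Theta^i=[A\ B]$, the predicted and actual closed loops are

$$L=A+BK^i(\theta),\qquad \tilde L=A_*^i+B_*^iK^i(\theta).$$

We measure the model's error in mode $i$ by $e^i(\theta)=\|\tilde L-L\|+\|\Theta^i-\Theta_*^i\|^2$.

**Lemma 6.** There are constants $\bar\tau$ and $\bar\epsilon$ such that the following hold when $\epsilon_0\le\bar\epsilon$.

(a) The maps $P^i$ and $K^i$ are bounded and Lipschitz on $\mathcal K^i$, with uniform constants.

(b) We have $\tau_{ij}(\theta)\le\bar\tau$ and $\|\tilde L^{\bar\tau}\|^2\le\alpha/2$. For $\tau_{ij}(\theta)\le\tau\le\bar\tau$,

$$\|L^\tau\|^2\le\alpha,\qquad\|\tilde L^\tau\|^2\le\alpha+Ce^i(\theta)\le\lambda:=(1+\alpha)/2 .$$

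(c) $\|P^i(\theta)-P_*^i\|\le Ce^i(\theta)$.

The algorithm runs in *phases* of $\bar n=1,2,4,\dots$ epochs and discards its data between phases. Within a phase we number the epochs from $0$ and put

$$\Lambda=C_1\log\frac{2M\bar n}{\delta},\qquad N_k^i=1+\#\{l<k:i_l=i\},\qquad \varepsilon_k^i=\min\Big\{1,\frac{\Lambda^2}{\sqrt{N_k^i}}\Big\}.$$

We abbreviate $N_k=N_k^{i_k}$ and $\varepsilon_k=\varepsilon_k^{i_k}$. These quantities are deterministic.

### 4.2 Candidate models and confidence tests

Partition each $\mathcal K^i$ by a grid into cells of diameter at most $1/\bar n$. Group the models by their cells and by their table $(\tau_{ij})$. Let $\mathcal N$ contain one model from each nonempty group.

For fixed $i$, the entry $\tau_{ij}$ is nondecreasing in $\rho_j$. A table is therefore determined by an ordering of the modes and $M$ nondecreasing rows. There are at most $M!\,(M+1)^{\bar\tau M}$ tables, so

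$$\log|\mathcal N|\le CM\Lambda. \tag{2}$$

Let $\theta^\circ\in\mathcal N$ represent the group of $\theta_*$.

From the first step of epoch $k$ we record

$$X_k=x_{t_k},\qquad Z_k=\begin{pmatrix}x_{t_k}\\u_{t_k}\end{pmatrix}1\{\|X_k\|\le D\},\qquad Y_k=x_{t_k+1}.$$

A model *passes the test* on a set $J$ of epochs in mode $i$ if

$$\Big\|\sum_{k\in J}\big(Y_k1\{\|Y_k\|^2\le|J|/\Lambda\}-\Theta^iZ_k\big)Z_k^\top\Big\|\le C_2\sqrt{|J|\Lambda}. \tag{3}$$

The constants $D,C_2,C_1$ are chosen sufficiently large, in that order.

## 5 Algorithm Design

Let $\ell_k(\theta)$ be the expected cost that the benchmark would incur in epoch $k$ if $\theta$ were true and the phase began at state zero. It can be computed from $i_0,\dots,i_{k+1}$. By Lemma 6, $0\le\ell_k\le G$ for a constant $G$. Put $\gamma=\min\{1,\sqrt{M/\bar n}\}/(2G)$.

The algorithm runs exponential weights on these predicted costs. This lets it compete with the benchmark even when the data cannot determine how a dwell time is rounded.

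**Algorithm 1 (one phase).** Set $w_0\equiv1$ on $\mathcal N$. In epoch $k$:

1. If $k=0$ or a test has just been run, draw $\theta_k$ proportionally to $w_k$. Otherwise keep $\theta_k=\theta_{k-1}$ with probability $1-\gamma\ell_{k-1}(\theta_{k-1})$, and with the remaining probability draw it proportionally to $w_k$.
2. Call the epoch *probing* if $N_k$ is a perfect square. Otherwise call it *long* if $\varepsilon_k\|X_k\|^2>1$, and *regular* if not.
3. Commit to $\tau_{i_ki_{k+1}}(\theta_k)$ steps in a regular epoch, and to $\bar\tau$ steps otherwise.
4. Apply $u_t=K^{i_k}(\theta_k)x_t$. In a probing epoch, add a vector of independent random signs to the first input.
5. Set $w_{k+1}=(1-\gamma\ell_k)w_k$.
6. If $N_k$ is a power of two, run (3) on all visits to $i_k$ so far, and again on the probing visits. Give weight zero to every model that fails, unless no positive weight would remain.

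The next two lemmas control the state and the surviving models. Both assume $\epsilon_0\le\bar\epsilon$.

**Lemma 7.** For $l\le k$ and $s\ge1$, on the event $\lambda^{k-l}\|X_l\|^2\le1$,

$$\mathbb E\big[\|X_k\|^21\{\|X_k\|>s\}\mid\mathcal F_{t_l}\big]\le Cs^{2-p}.$$

The same bound holds without conditioning. In particular, $\mathbb E\|X_k\|^2\le C$.

**Lemma 8.** Each phase has an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le\frac\delta2\bar n^{-p/(p-2)}$ on which $\theta^\circ$ passes every test and

$$e^i(\theta)\le C\varepsilon_k^i\quad\text{for all }k,\ i\text{ and all }\theta\text{ with }w_k(\theta)>0 .$$

## 6 Theoretical Guarantees

### 6.1 Lower bounds

In this subsection the algorithm may know the noise law and the whole mode sequence.

**Theorem 9.** Let $2<p<4$, $\alpha\in(0,1)$ and $\beta,\epsilon_0>0$. There are $c,C$, depending only on these numbers, for which the following holds. Let $M\ge3$, $\delta\le1/16$ and $CM\log(1/\delta)\le n_m\le n_s/3$. Consider an algorithm that is $\delta$-safe on the hard sequence for every plant of Section 3.2. Suppose that either

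(a) the algorithm announces its switches and all noise coordinates are i.i.d. $t_p$; or

(b) the algorithm is arbitrary and the noise is as in (a), except that in mode $\mathsf{lo}$ its coordinates are independent random signs.

Then, on the nominal plant,

$$\mathcal R\ge c\,\big(M\log(1/\delta)\big)^{q}\,n_m^{1-q}.$$

For $p=3$ and $n_m=\lfloor n_s/3\rfloor$ this gives $\Omega(M^{1/4}n_s^{3/4})$, the first term in the bound of [1]. The second term is the endpoint $p=2$.

**Corollary 10.** Keep the other hypotheses of Theorem 9, but require of the noise only the two moment conditions in Assumption 1. There is such a noise law, depending on $N$ and $\delta$, under which $\mathcal R\ge c\,n_m$. For algorithms that announce their switches, the noise can be i.i.d.

**Proposition 11.** Let $p>2$, $M\ge2$ and $n_s\ge CM$. There is a family of scalar plants with common initial estimates of accuracy $\epsilon_0$, and a sequence with no malignant switch, such that under i.i.d. $t_p$ noise every algorithm has $\mathcal R\ge c\sqrt{Mn_s}$ on some member.

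### 6.2 Regret bound and minimax rate

**Theorem 12.** Let Assumptions 1 and 2 hold with $\epsilon_0\le\bar\epsilon$, and let $\delta\in(0,1)$. There is a constant $\beta_0$ such that Algorithm 1 is $\delta$-safe whenever $\beta\ge\beta_0$. It is committed and uses neither $n_s$ nor $n_m$. On every fixed sequence with at most $n_m$ malignant switches,

$$\mathcal R\le C\log^3\!\Big(\frac{2Mn_s}{\delta}\Big)\Big(\sqrt{Mn_s}+M^qn_m^{1-q}\Big).$$

**Corollary 13.** Fix $p>2$ and class parameters with $d\ge2$, $\alpha_0\le1-\alpha$, $\alpha_1\ge3$, $\vartheta\ge2$, $\nu\ge6$, and $b$ large enough in terms of $p$. Fix $0<\epsilon_0\le\bar\epsilon$ and $\beta\ge\beta_0$. Let $\delta\le1/16$, $M\ge3$, $n_s\ge CM$ and $0\le n_m\le n_s$. Among algorithms that are $\delta$-safe on the class, the minimax regret over instances with at most $n_m$ malignant switches is

$$\tilde\Theta\big(\sqrt{Mn_s}+M^qn_m^{1-q}\big).$$

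*Proof.* The class contains the instances of Theorem 9(b) and Proposition 11. Apply the former with $\delta=1/16$ and with $\min\{n_m,\lfloor n_s/3\rfloor\}$ in place of $n_m$. If this number is too small for that theorem, then $M^qn_m^{1-q}\le CM\le C\sqrt{Mn_s}$, and Proposition 11 suffices. Theorem 12 gives the upper bound. ∎

**Proposition 14.** Suppose (1) is required only with $\mathcal F_{t_k}$ in place of $\mathcal F_{\hat t_k}$, while $t_{k+1}$ may be decided later. Under the hypotheses of Theorem 12, a randomized variant of Algorithm 1 meets this requirement with probability at least $1-\delta$ and has regret $\tilde O(\sqrt{Mn_s})$, for every $p>2$.

The variant sometimes makes a switch that it cannot certify, and compensates with the chance of having waited longer. Definition 3 excludes this.

## 7 Conclusion

In the setting above, the term $M^{1/4}n_s^{3/4}$ of [1] can be replaced by $\sqrt{Mn_s}$, and the term $n_m$ by $M^qn_m^{1-q}$. Neither can be improved further, apart from logarithms.

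This is a worst-case statement: the hard plant lies where the benchmark's integer dwell time changes. Our algorithm maintains a number of models exponential in $M$, and we have not optimized $\beta_0$ or the dependence on dimension. We do not address efficient algorithms, or mode sequences that react to the state.

## References

[1] J. Abbaszadeh Chekan, S. R. Etesami, C. Langbort. Regret-guaranteed safe switching: LQR setting with unknown dynamics. arXiv:2606.22223, 2026.

[2] J. Abbaszadeh Chekan, C. Langbort. Regret-guaranteed safe switching with minimum cost: LQR setting with unknown dynamics. arXiv:2302.02270, 2023.

[3] J. Abbaszadeh Chekan. From best-arm to best-mode identification. arXiv:2612.24989, 2026.

[4] M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

[5] A. Cassel, A. Cohen, T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.

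[6] B. Schiffer, L. Janson. Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret. arXiv:2504.18657, 2025.

[7] S. Hutchinson, N. Jiang, M. Alizadeh. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158, 2026.

[8] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[9] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Transactions on Information Theory, 2013.

[10] S. Geulen, B. Vöcking, M. Winzen. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.

[11] M. Nakamura, K. Ito, H. Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.

[12] A. Cassel, A. Cohen, T. Koren. Rate-optimal online convex optimization in adaptive linear control. arXiv:2206.01426, 2022.

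[13] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

## A Omitted Proofs

### A.1 Lower bounds

The $t_p$ density $f$ is even and satisfies $(-\log f)''\le(p+1)/(p-2)$. Taylor's formula gives

$$\mathrm{KL}\big(f\,\|\,f(\cdot-\Delta)\big)\le c_p\Delta^2,\qquad c_p=\frac{p+1}{2(p-2)}.$$

Suppose two plants differ at step $t$ only by an $\mathcal F_t$-measurable shift $\Delta_t$ of one $t_p$ coordinate. For a finite stopping time $T$, the chain rule at $T\wedge t$, with $t\to\infty$, gives

$$\mathrm{KL}\big(\mathbb P|_{\mathcal F_T}\,\|\,\mathbb P'|_{\mathcal F_T}\big)\le c_p\,\mathbb E\sum_{t<T}\Delta_t^2. \tag{4}$$

**Proof of Theorem 9.** Let $\mathbb P$ be the law on the nominal plant, and put $T=t_{n_s}$. We may assume that the expected cost is finite.

By symmetry of the noise, $\mathbb P(\|x_{t+1}\|\ge1\mid\mathcal F_t)\ge c$. Hence $c\,\mathbb ET\le1+\mathbb E\sum_{t<T}\|x_t\|^2<\infty$. It follows that $\mathbb E\sum_{t<T}\|x_{t+1}\|^2<\infty$, so all sums below are integrable.

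*Step 1: a regret identity.* Put $S_{n_s}=0$. For $k<n_s$, let $S_k$ be $3I$, $\operatorname{diag}(2,2-\alpha)$ or $I$ according as $i_k$ is $\mathsf{hi}$, some $j$, or $\mathsf{lo}$. With the matrices of mode $i_k$,

$$S_k=Q+A^\top S_{k+1}A,\qquad A^\top S_{k+1}B=0.$$

Define $V_k(x)=x^\top S_kx+\sum_{l>k}\operatorname{tr}S_l$. For a step $t$ in epoch $k$,

$$\mathbb E[c_t+V_{k+1}(x_{t+1})\mid\mathcal F_t]-V_k(x_t)=u_t^\top(R+B^\top S_{k+1}B)u_t .$$

In particular, the benchmark's expected cost is $V_0(0)$. Let $\chi_t$ indicate that step $t+1$ belongs to the same epoch as step $t$. Telescoping gives

$$\mathcal R=\mathbb E\sum_{t<T}\Big[u_t^\top(R+B^\top S_{k+1}B)u_t+\chi_t\big(x_{t+1}^\top(S_k-S_{k+1})x_{t+1}+\operatorname{tr}S_{k+1}\big)\Big],$$

where $k$ is the epoch containing $t$.

In a $\mathsf{lo}$ epoch followed by $\mathsf{hi}$, the summand is $6\|u_t\|^2+\chi_t(6-2\|x_{t+1}\|^2)$.

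- In case (a), $\chi_t$ is $\mathcal F_t$-measurable and $\mathbb E[\|x_{t+1}\|^2\mid\mathcal F_t]=\|u_t\|^2+2$. The summand has nonnegative conditional mean.
- In case (b), $\|x_{t+1}\|^2\le3\|u_t\|^2+3$. The summand is nonnegative.

The summands of the other $\mathsf{lo}$ epochs are nonnegative. In modes $\mathsf{hi}$ and $j$ we have $S_k-S_{k+1}\succeq(1-\alpha)I$ and $\operatorname{tr}S_{k+1}\ge2$. Therefore

$$\mathcal R\ge(1-\alpha)\sum_j\mathbb EW_j,\qquad W_j=\sum_t\big[\|u_t\|^2+\chi_t(1+\|x_{t+1}\|^2)\big], \tag{5}$$

where the sum defining $W_j$ covers the first two epochs of the $N$ rounds $(\mathsf{hi},j,\mathsf{lo})$.

*Step 2: the available information.* Fix $j$ and suppose that $\mathbb EW_j\le N/4$. Each step in mode $j$ follows either a step $t$ in mode $j$ with $\chi_t=1$, or a $\mathsf{hi}$ step of one of these rounds. The number of those $\mathsf{hi}$ steps is $N$ plus the sum of their indicators $\chi_t$. Each satisfies $\mathbb E[x_{t+1,2}^2\mid\mathcal F_t]\le\|u_t\|^2+1$. Thus

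$$\mathbb E\sum_{t\text{ in mode }j}x_{t,2}^2\le N+\mathbb EW_j\le2N .$$

Set

$$\epsilon^2=\frac{\log(1/\delta)}{8c_pN},\qquad y_0^2=\frac{9+\beta}{2a\epsilon}.$$

Since $N\ge C\log(1/\delta)$, we have $\epsilon\le\min\{\epsilon_0,1-a\}$, $y_0\ge1$ and $\epsilon y_0\le1$. Let $\mathbb P'$ be the law when $a_j$ alone is changed to $a+\epsilon$. By (4), the divergence on $\mathcal F_T$ is at most $\frac14\log(1/\delta)$.

*Step 3: an unsafe event.* Let $\hat\omega_t$ be the residuals computed from the nominal dynamics. They are observable and equal $\omega_t$ under $\mathbb P$. Call a round starting at time $s$ *critical* if

$$\|u_s\|\le1,\qquad|\hat\omega_{s+1,1}|\le2,\qquad\hat\omega_{s+1,2}\ge y_0+1,\qquad\hat\omega_{s+2,1}\ge1 .$$

Call it *hasty* if its first two epochs each last one step.

In a critical round, $|x_{s+1,1}|\le3$ and $y:=x_{s+1,2}\ge y_0$. If its first epoch lasts one step, then also $x_{s+2,1}\ge ay+1$. So a critical round that is not hasty contributes at least $\alpha y_0^2$ to $W_j$.

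Now consider a critical hasty round under $\mathbb P'$. For its epoch in mode $j$, the right side of (1) is at most

$$\alpha y^2+9+\beta=\alpha y^2+2a\epsilon y_0^2 .$$

If the decision time is $s+1$, the left side of (1) is at least $(a+\epsilon)^2y^2$. If it is $s+2$, the left side is at least $(ay+1)^2$. Both exceed the displayed value, the second because $\epsilon y_0\le1$. So (1) fails.

Let $\mathcal B_r$ be the event that one of the first $r$ rounds for mode $j$ is critical and hasty. Safety gives $\mathbb P'(\mathcal B_N)\le\delta$. By data processing,

$$\mathbb P(\mathcal B_N)\log(1/\delta)\le\tfrac14\log(1/\delta)+\log2 .$$

Since $\delta\le1/16$, we obtain $\mathbb P(\mathcal B_N)\le1/2$.

*Step 4: the cost of waiting.* Let $s_r$ be the start of round $r$, and let $\mathcal C_r$ be the event that it is critical. Steps $s_r$ and $s_r+1$ are not in mode $\mathsf{lo}$. Hence, on $\{\|u_{s_r}\|\le1\}$, the probability of $\mathcal C_r$ given $\mathcal F_{s_r}$ is

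$$\pi=\mathbb P(|\zeta_1|\le2)\,\mathbb P(\zeta_2\ge y_0+1)\,\mathbb P(\zeta_1\ge1),$$

where $(\zeta_1,\zeta_2)$ has the noise law outside $\mathsf{lo}$.

We have $\mathcal B_{r-1}\in\mathcal F_{s_r}$ and $\sum_r\mathbb P(\|u_{s_r}\|>1)\le\mathbb EW_j\le N/4$. The events $\mathcal B_r\setminus\mathcal B_{r-1}$ are disjoint. Therefore

$$\sum_r\mathbb P(\mathcal C_r\setminus\mathcal B_r)\ge\sum_r\mathbb P(\mathcal C_r\setminus\mathcal B_{r-1})-1\ge\pi\Big(\frac N2-\frac N4\Big)-1 .$$

On $\mathcal C_r\setminus\mathcal B_r$, round $r$ is critical and not hasty. Allowing for the case excluded in Step 2, we conclude that

$$\mathbb EW_j\ge\min\big\{N/4,\ \alpha y_0^2(\pi N/4-1)\big\}. \tag{6}$$

For $t_p$ noise, $\pi\ge cy_0^{-p}$. Also $y_0^4$ is a constant multiple of $N/\log(1/\delta)$. Since $p<4$, the condition $N\ge C\log(1/\delta)$ ensures $\pi N\ge8$. So (6) is at least $cN^{1-q}\log^q(1/\delta)$. Summing over $j$ in (5) proves the theorem. ∎

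**Proof of Corollary 10.** The proof of (5) and (6) uses only that the second noise coordinate is symmetric, has variance one, and is independent of the first. Moreover, $y_0$ does not depend on its law.

Take $\zeta_1\sim t_3$. Let $\zeta_2$ equal each of $\pm(y_0+1)$ with probability $1/(2(y_0+1)^2)$, and zero otherwise. Then $\pi y_0^2\ge c$ and $\pi N\ge c\sqrt N\ge8$. Now (6) gives $\mathbb EW_j\ge cN$, and (5) finishes the proof. ∎

**Proof of Proposition 11.** Mode $0$ has $A=0$ and $B=Q=R=1$. Mode $j=1,\dots,M-1$ has

$$A=a,\qquad B=s_j\epsilon,\qquad Q=1-\frac{\alpha}{1+\epsilon^2},\qquad R=1,$$

with unknown sign $s_j$ and initial estimate $[a\ 0]$. Every Riccati solution and every benchmark dwell time equals $1$, so all switches are benign. The optimal gain in mode $j$ is $-s_j\kappa$, where $\kappa=a\epsilon/(1+\epsilon^2)$.

Run each mode $j\ge1$ for $N+1=\lfloor(n_s-1)/(M-1)\rfloor$ consecutive epochs, and then use mode $0$. In every mode,

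$$Qx^2+u^2+(Ax+Bu)^2=x^2+(1+B^2)(u-K_*x)^2 .$$

Sum this over $t<T'=t_{n_s-1}$. The last epoch costs at least $x_{T'}^2$, and $T'\ge n_s-1$. The benchmark's expected cost is $n_s-1$. Hence

$$\mathcal R\ge\sum_j\mathbb E\sum_{t\text{ in mode }j}(u_t+s_j\kappa x_t)^2 .$$

Fix $j$ and the other signs. Let $U_\pm$ be the $j$th term under the law $\mathbb P_\pm$ with $s_j=\pm1$. Choose $c_0>0$ such that every shift of $t_p$ gives mass at most $0.1$ to $(-c_0,c_0)$. Put $\Upsilon=c_0^2N/2$ and $\epsilon^4=1/(18c_p\Upsilon)$. Then $\epsilon\le\min\{1,\epsilon_0\}$ for $N\ge C$.

Among the first $N+1$ steps in mode $j$, let $\varsigma$ be the first at which the running sum of $x_t^2$ in this mode reaches $\Upsilon$. If there is none, let $\varsigma$ be the last of these steps. By Markov's inequality, with probability at least $0.8$, at least $N/2$ of the steps have $|x_t|\ge c_0$, and then $\Upsilon$ is reached.

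Suppose $U_+\le\kappa^2\Upsilon/10$. Let $F$ be the event that $\Upsilon$ is reached and $\sum_{t\le\varsigma}(u_t+\kappa x_t)^2<\kappa^2\Upsilon$, with sums restricted to mode $j$. Then $\mathbb P_+(F)\ge0.7$. By (4), the divergence on $\mathcal F_\varsigma$ is at most

$$4c_p\epsilon^2\,\mathbb E_+\sum_{t<\varsigma}u_t^2\le4c_p\epsilon^2(2U_++2\kappa^2\Upsilon)\le\tfrac12 .$$

Pinsker's inequality gives $\mathbb P_-(F)\ge0.2$. Since $(u+\kappa x)^2+(u-\kappa x)^2\ge2\kappa^2x^2$, on $F$ we have $\sum_{t\le\varsigma}(u_t-\kappa x_t)^2\ge\kappa^2\Upsilon$.

Thus in all cases $U_++U_-\ge\kappa^2\Upsilon/10\ge c\sqrt N$. Summing over $j$ and averaging over the signs proves the claim. ∎

### A.2 Stability and estimation

**Proof of Lemma 6.** (a) The tuples $(A,B,Q,R,P)$ that solve the DARE, with $P\succeq\alpha_0I$ and the cost, norm and trace bounds of Assumption 2, form a compact set. On it, $P=H+L^\top PL$ makes $L$ stable. The derivative of the DARE in $P$ is the invertible map $X\mapsto X-L^\top XL$. By the implicit function theorem, $P$ and $K$ are locally smooth in $(A,B,Q,R)$. Compactness gives uniform bounds and Lipschitz constants.

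(b) We have $L^\top PL\preceq(1-\eta_i)P$, so $\|L^\tau\|^2\le\rho_i(1-\eta_i)^\tau$. Also $1\le\rho_i\le\nu/\alpha_0$ and $\eta_i\ge\alpha_0/\nu$. Choose $\bar\tau$ with $(\nu/\alpha_0)^2(1-\alpha_0/\nu)^{\bar\tau}\le\alpha/4$. For $\tau\le\bar\tau$,

$$\|\tilde L^\tau-L^\tau\|\le Ce^i(\theta)\le C\epsilon_0.$$

A small enough $\bar\epsilon$ gives all the claims.

(c) By (b), the linear map $\mathcal T(X)=\sum_{t\ge0}(\tilde L^t)^\top X\tilde L^t$ has norm at most $C$. The Lyapunov equation for $P$, and completion of squares for $P_*$, give

$$\mathcal T(H)-P=\mathcal T(\tilde L^\top P\tilde L-L^\top PL),$$

$$\mathcal T(H)-P_*=\mathcal T\big((K-K_*)^\top(R+B_*^\top P_*B_*)(K-K_*)\big).$$

Subtract and apply (a). ∎

**Proof of Lemma 7.** By Lemma 6(b), every epoch satisfies

$$\|X_{k+1}\|\le\sqrt\lambda\,\|X_k\|+\xi_k,\qquad\xi_k=C\Big(1+\sum_{t_k<t\le t_{k+1}}\|\omega_t\|\Big).$$

An epoch has at most $\bar\tau$ steps, so $\mathbb P(\xi_k>s\mid\mathcal F_{t_k})\le Cs^{-p}$. If $\sum_{j<k-l}\lambda^{j/2}\xi_{k-1-j}>s$, then some $\xi_{k-1-j}$ exceeds $(1-\lambda^{1/4})\lambda^{-j/4}s$.

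A union bound gives $\mathbb P(\|X_k\|>s\mid\mathcal F_{t_l})\le Cs^{-p}$ on the stated event. Integrating this tail proves the conditional bound. The recursion also holds across phases, so starting it from $x_0=0$ proves the unconditional bound. ∎

**Proof of Lemma 8.** We use Freedman's inequality [13] entrywise, in the following form. A martingale starting at zero, with increments bounded by $r$ and total conditional variance at most $v$, ends within $C(\sqrt{v\Lambda}+r\Lambda)$ of zero with probability at least $1-2e^{-\Lambda}$.

Each tested set $J$ is deterministic. Put $V_J=\sum_{k\in J}Z_kZ_k^\top$, and let $\Gamma_J$ be its state block.

*Step 1: validity of the tests.* We have $\|Z_k\|\le C$, and $\mathbb E[\|Y_k\|^2\mid\mathcal F_{t_k}]\le C$ whenever $Z_k\ne0$. At $\Theta_*^i$, each summand in (3) therefore has conditional mean of norm at most $C\sqrt{\Lambda/|J|}$, caused by the truncation. After centering, it is bounded by $C\sqrt{|J|/\Lambda}$ and has conditional variance at most $C$.

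So, with probability at least $1-Ce^{-\Lambda}$, the true parameter satisfies (3) with $C_2/2$ in place of $C_2$. Replacing $\theta_*$ by $\theta^\circ$ changes the sum by at most $C|J|/\bar n\le C$, so $\theta^\circ$ passes. Every model that passes satisfies

$$\|(\Theta^i-\Theta_*^i)V_J\|\le2C_2\sqrt{|J|\Lambda}. \tag{7}$$

*Step 2: excitation.* By Lemma 7, all $\|X_k\|^2$ are at most $e^\Lambda$, except with probability $C\bar ne^{-\Lambda}$. Put $h=\lceil\Lambda/\log(1/\lambda)\rceil$. Choose $D\ge1$ so that the bound of Lemma 7 at $s=D$ is at most $1/2$.

The last noise vector of an epoch gives $\mathbb E[X_kX_k^\top\mid\mathcal F_{t_{k-1}}]\succeq I$. Thus, for $k\ge h$ and on $\{\|X_{k-h}\|^2\le e^\Lambda\}$,

$$\mathbb E\big[X_kX_k^\top1\{\|X_k\|\le D\}\mid\mathcal F_{t_{k-h}}\big]\succeq\tfrac12I,\qquad\mathbb P(\|X_k\|\le D\mid\mathcal F_{t_{k-h}})\ge\tfrac12 .$$

Consider a probing epoch with $\|X_k\|\le D$ and gain $K$. For $v=(v_1,v_2)$, the average of $(v^\top Z_k)^2$ over the random signs is

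$$\big((v_1+K^\top v_2)^\top X_k\big)^2+\|v_2\|^2\ge c\big((v_1^\top X_k)^2+\|v_2\|^2\big).$$

Hence probing epochs satisfy $\mathbb E[Z_kZ_k^\top\mid\mathcal F_{t_{k-h}}]\succeq cI$ on the same event.

Within each residue class modulo $h$, the matrices $Z_kZ_k^\top-\mathbb E[Z_kZ_k^\top\mid\mathcal F_{t_{k-h}}]$ are bounded martingale differences. Apply Freedman's inequality to each class and sum by Cauchy–Schwarz. The total deviation is at most $C\Lambda\sqrt{|J|}+C\Lambda^2$. So when $|J|\ge C\Lambda^2$, we have $\Gamma_J\succeq c|J|I$, and for probing sets also $V_J\succeq c|J|I$.

Let $\mathcal E$ be the intersection of the events used so far. Then $\mathbb P(\mathcal E^c)\le C\bar n^2e^{-\Lambda}$, which is as small as claimed when $C_1$ is large.

*Step 3: accuracy.* Work on $\mathcal E$. If $N_k^i\le C\Lambda^4$, then $\varepsilon_k^i\ge c$ and the claim is trivial. Otherwise the last test of mode $i$ used $N\ge N_k^i/2$ visits, of which $\lfloor\sqrt N\rfloor$ were probing. Applying (7) to the probing set gives

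$$\|\Theta^i-\Theta_*^i\|\le C\Lambda^{1/2}N^{-1/4}. \tag{8}$$

The same reasoning applies at all earlier epochs. By Lemma 6(a), the gain in the $r$th visit was therefore within $C\Lambda r^{-1/4}$ of $K_*^i$.

Let $J$ be the set of all $N$ visits. The state columns of $V_J$ equal $\binom{I}{K_*^i}\Gamma_J+F$, where $F$ collects the gain errors and the probes, and $\|F\|\le C\Lambda N^{3/4}$. From (7), (8) and $\Gamma_J\succeq cNI$,

$$\Big\|(\Theta^i-\Theta_*^i)\binom{I}{K_*^i}\Big\|\le\frac CN\big(\sqrt{N\Lambda}+\Lambda^{3/2}\sqrt N\big)\le C\varepsilon_k^i .$$

Finally, $L-\tilde L=(\Theta^i-\Theta_*^i)\binom{I}{K^i(\theta)}$ differs from this matrix by at most $C\|\Theta^i-\Theta_*^i\|^2$. Together with (8), this gives $e^i(\theta)\le C\varepsilon_k^i$. ∎

### A.3 Regret bound analysis

**Proof of Theorem 12.** *Safety.* With probability at least $1-\delta$, the event $\mathcal E$ holds in every phase. In a regular epoch, Lemmas 6 and 8 then give

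$$\mathbb E[\|X_{k+1}\|^2\mid\mathcal F_{t_k}]\le(\alpha+C\varepsilon_k)\|X_k\|^2+C\le\alpha\|X_k\|^2+2C .$$

In any other epoch, the left side is at most $2\|\tilde L^{\bar\tau}X_k\|^2+C\le\alpha\|X_k\|^2+C$. This determines $\beta_0$.

For the regret, fix a phase and let $n\le\bar n$ be its actual number of epochs. If $M>\bar n$, its expected cost is at most $C\bar n\le C\sqrt{M\bar n}$ by Lemma 7. Assume from now on that $M\le\bar n$.

*Step 1: predicted costs.* Let $\mu_k$ be $w_k$ normalized, and put $\bar\ell_k=\sum_\theta\mu_k(\theta)\ell_k(\theta)$. Condition on the history just before the latest draw made at the start of the phase or after a test. Until the next test the weights are then deterministic, and

$$\mu_{k+1}=(1-\gamma\ell_k)\mu_k+\gamma\bar\ell_k\,\mu_{k+1}.$$

By induction, $\theta_k$ has conditional law $\mu_k$. So $\mathbb E\ell_k(\theta_k)=\mathbb E\bar\ell_k$.

In epoch $k$, the total weight is multiplied by at most $e^{-\gamma\bar\ell_k}$. On $\mathcal E$, the final total weight is at least $\prod_k(1-\gamma\ell_k(\theta^\circ))$. Since $-\log(1-x)\le x+x^2$ on $[0,1/2]$, on $\mathcal E$ we get

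$$\sum_k\bar\ell_k\le\sum_k\ell_k(\theta^\circ)+\frac{\log|\mathcal N|}{\gamma}+\gamma G^2\bar n .$$

The models $\theta^\circ$ and $\theta_*$ have the same dwell times, and their covariance recursions contract by $\alpha$ in each epoch. Lemma 6(a) therefore gives $|\ell_k(\theta^\circ)-\ell_k(\theta_*)|\le C/\bar n$. Using (2) and $\mathbb P(\mathcal E^c)\le1/\bar n$,

$$\mathbb E\sum_k\ell_k(\theta_k)\le\sum_k\ell_k(\theta_*)+C\Lambda\sqrt{M\bar n}. \tag{9}$$

The sum on the right is at most the benchmark's expected cost in this phase, because a nonzero initial state only increases that cost.

*Step 2: actual versus predicted costs.* For a closed loop $L$, stage matrix $H$ and terminal matrix $S$, put

$$\Phi_\tau(L,S)=\sum_{t<\tau}(L^t)^\top HL^t+(L^\tau)^\top SL^\tau,\qquad\psi_\tau(L,S)=\sum_{t<\tau}\operatorname{tr}\Phi_t(L,S).$$

The expected cost of $\tau$ steps from $x$, including the terminal cost, is $x^\top\Phi_\tau x+\psi_\tau$.

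For each model $\theta$, set $S_n=P^{i_n}(\theta)$. Using that model's $L$, $H$ and $\tau$ for epoch $k$, define

$$S_k=\Phi_\tau(L,S_{k+1}),\qquad g_k=\psi_\tau(L,S_{k+1}).$$

These are bounded deterministic functions of $\theta$. If $\Sigma_k(\theta)$ is the model's predicted state covariance at the start of epoch $k$, then

$$\ell_k+\operatorname{tr}(S_{k+1}\Sigma_{k+1})=\operatorname{tr}(S_k\Sigma_k)+g_k.$$

Let $\mathsf c_k$ be the algorithm's cost in epoch $k$. Define

$$\Delta_k=\mathbb E\big[\mathsf c_k+X_{k+1}^\top S_{k+1}(\theta_k)X_{k+1}\mid\mathcal F_{t_k}\big]-X_k^\top S_k(\theta_k)X_k-g_k(\theta_k),$$

$$\Psi_k(\theta)=X_k^\top S_k(\theta)X_k-\operatorname{tr}\big(S_k(\theta)\Sigma_k(\theta)\big).$$

Then

$$\mathbb E\mathsf c_k=\mathbb E\big[\ell_k(\theta_k)+\Delta_k+\Psi_k(\theta_k)-\Psi_{k+1}(\theta_k)\big].$$

The $\Psi$ terms telescope except where the model changes, and $|\Psi_k|\le C(1+\|X_k\|^2)$. Tests occur after at most $C\sqrt{M\bar n}$ deterministic epochs. At every other epoch, the probability of a change given the past and $X_k$ is at most $\gamma G$. By Lemma 7,

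$$\mathbb E\sum_k\mathsf c_k\le\mathbb E\sum_k\ell_k(\theta_k)+\sum_k\mathbb E\Delta_k+C\sqrt{M\bar n}. \tag{10}$$

*Step 3: the cost of long epochs.* We always have $\Delta_k\le C(1+\|X_k\|^2)$. The at most $\sqrt{M\bar n}$ probing epochs thus contribute $C\sqrt{M\bar n}$. Lemma 7 with $s=\bar n^{1/(p-2)}$ shows that $\mathcal E^c$ contributes at most $C/\bar n$ per epoch.

Now work on $\mathcal E$. Replacing $\tilde L$ by $L$ changes $\Phi$ and $\psi$ by at most $C\varepsilon_k$. So a regular epoch has $\Delta_k\le C\varepsilon_k(1+\|X_k\|^2)$.

For a long epoch, use $P=H+L^\top PL$ to write

$$\Phi_\tau(L,S)=P+(L^\tau)^\top(S-P)L^\tau. \tag{11}$$

Extending the dwell time to $\bar\tau$ therefore changes $\Phi$ by at most $2\|S_{k+1}-P^{i_k}\|$. It changes $\psi$ by at most $C\le C\varepsilon_k\|X_k\|^2$. Hence every non-probing epoch satisfies

$$\Delta_k\le C\varepsilon_k(1+\|X_k\|^2)+2\,\|S_{k+1}(\theta_k)-P^{i_k}(\theta_k)\|\,\|X_k\|^2\,1\{\varepsilon_k\|X_k\|^2>1\}. \tag{12}$$

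By (11) and Lemma 6(b), $\|S_l-P^{i_l}\|\le\alpha\|S_{l+1}-P^{i_l}\|$ for every model. Iterating gives

$$\|S_{k+1}(\theta_k)-P^{i_k}(\theta_k)\|\le\sum_{l=k}^{n-1}\alpha^{l-k}\|P^{i_{l+1}}(\theta_k)-P^{i_l}(\theta_k)\|.$$

Lemmas 6(c) and 8 give $\|P^{i_l}(\theta_k)-P_*^{i_l}\|\le C\varepsilon_k^{i_l}$. Since $N_l^i\le(1+l-k)N_k^i$, we have $\varepsilon_k^{i_l}\le\sqrt{1+l-k}\,\varepsilon_l$. The last display is therefore at most $v_k+C\varepsilon_k'$, where

$$v_k=\sum_{l=k}^{n-1}\alpha^{l-k}\|P_*^{i_{l+1}}-P_*^{i_l}\|,\qquad\varepsilon_k'=\sum_{l=k}^{n}\alpha^{l-k}\sqrt{1+l-k}\,\varepsilon_l .$$

These deterministic numbers satisfy $v_k\le C$ and $\varepsilon_k\le\varepsilon_k'$. By Lemma 5 and Cauchy–Schwarz,

$$\sum_kv_k\le C(1+n_m),\qquad\sum_k\varepsilon_k'\le C\sum_{l\le n}\varepsilon_l\le C\Lambda^2\sqrt{M\bar n}.$$

Take expectations in (12) and apply Lemma 7 with $s=\varepsilon_k^{-1/2}$. Since $s^{2-p}=\varepsilon_k^{2q}\le\Lambda^2N_k^{-q}$,

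$$\sum_k\mathbb E\Delta_k\le C\Lambda^2\Big(\sqrt{M\bar n}+\sum_kv_kN_k^{-q}\Big).$$

Split the last sum according to whether $N_k\le\bar N:=(1+n_m)/M$. Each value of $N_k$ occurs at most $M$ times, so

$$\sum_kv_kN_k^{-q}\le CM\bar N^{1-q}+C(1+n_m)\bar N^{-q}\le CM^q(1+n_m)^{1-q}.$$

With (9) and (10), and since $q\le1/2$, the regret of the phase is at most $C\Lambda^2(\sqrt{M\bar n}+M^qn_m^{1-q})$. There are at most $1+\log_2n_s$ phases, with $\bar n\le n_s$ doubling each time. Summing over them proves the theorem. ∎

**Proof of Proposition 14.** Change only the long epochs. At time $t_k+1$, toss an independent coin. With probability $\pi_k=\min\{1,C_3\varepsilon_k\}$ let the epoch last $\bar\tau$ steps, and otherwise let it last $\tau_{i_ki_{k+1}}(\theta_k)$ steps.

The coin is independent of $(\mathcal F_{t_k},x_{t_k+1})$. Conditional second moments are therefore mixtures of those for the two fixed durations. Lemmas 7 and 8, and inequalities (9) and (10), hold with the same proofs.

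On $\mathcal E$, the coefficient of $\|X_k\|^2$ in the safety bound of a long epoch is at most

$$(1-\pi_k)(\alpha+C\varepsilon_k)+\pi_k\alpha/2\le\alpha,$$

provided $C_3\ge2C/\alpha$. The last term of (12) is now multiplied by $\pi_k$, so it is absorbed by the first. The regret of a phase is therefore at most $C\Lambda^2\sqrt{M\bar n}$, and summing over phases finishes the proof. ∎
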